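# Spatial adaptation for arbitrary kernels in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel regression when the regularity of the target, relative to the integral operator of the kernel, is measured in $L^p$ with $p<2$, so that it may vary strongly from place to place. We determine the minimax rates in terms of the effective dimension. One estimator, computed from kernel values and tuned by validation, attains these rates with no logarithmic loss, for every bounded kernel and unknown marginal. No geometry of the input space is used. Under an approximation condition, unlabelled data are not needed. Under a source condition they improve the minimax rate polynomially, and we find the exact trade-off. Regularization operators miss the rates by a power of the sample size.

## 1. Introduction

We determine the minimax rates of kernel learning for targets of inhomogeneous regularity, and attain them adaptively. The framework is the semi-supervised one of Caponnetto and Yao [4]. They showed that a regularization operator tuned by validation reaches the squared error $m^{-2r/(2r+s)}$, up to logarithms, from $m$ labels and enough unlabelled inputs. Here $r$ measures regularity, $s$ measures the effective dimension, and $r+s\ge1/2$. This is the minimax rate of [3]. It is now known to need no unlabelled data when $2r+s$ exceeds an embedding exponent $\alpha\le1$ [11, 16, 22].

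All these results measure regularity in $L^2$. A function which is rough on a small set and smooth elsewhere calls for $L^p$ with $p<2$. Donoho and Johnstone [10] showed that on an interval such functions can be estimated as fast as uniformly smooth ones, though not by linear methods. This failure is now a standard argument for preferring neural networks to kernels [20]. The classical remedies rest on geometry: wavelets [10], variable bandwidths [15], total variation penalties [17], or frames localized by heat kernel bounds [8]. A general kernel and marginal offer none of these, and their spectral filters need not even be uniformly bounded on $L^p$. We show that spatial adaptation is possible nevertheless.

Section 2 introduces two $L^p$ priors. Theorem 1 gives upper bounds for a-priori choices of the tuning parameters, and Theorem 2 gives matching lower bounds. In Section 3, Theorem 3 shows that validation attains all these rates at once. Corollary 1 gives the exact number of unlabelled examples required, which can be an arbitrarily large power of $m$ even when the target lies in the hypothesis space. Theorem 4 shows that regularization operators are suboptimal. Sections 4 and 5 contain the remaining proofs.

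Our dictionary is of the kind constructed in [9, 13]. Integral representations with $L^p$ densities were studied in [6, 7] for random features drawn from a known law, and the Monte Carlo exponent $1-1/p$ occurs in [7]. The entropy estimate in Section 4.3 follows the approach of [2, 19] to subspaces of $L^p$. For gains from unlabelled data in other models, see [1, 12].

## 2. A-priori choice of the parameters

Let $K$ be a measurable kernel on $X$ with separable RKHS $\mathcal H$. We normalize so that $K(x,x)\le1$ and $Y\subset[-1,1]$. The data are $m$ independent examples from $\rho$ and $\tilde m-m\ge0$ further inputs from the marginal $\rho_X$. The target is the regression function $f_\rho$. We write $\|\cdot\|_p$ for the (quasi-)norm of $L^p(\rho_X)$, $p'$ for the conjugate exponent, and $[f]$ for the truncation of $f$ to $[-1,1]$.

Let $S:\mathcal H\to L^2$ be the inclusion. Its adjoint $S^*g=\int g(x)K_x\,d\rho_X$ is defined on all of $L^1$. Put $L=SS^*$ and $T=S^*S$, and let $P_\lambda$ be the spectral projector of $L$ on $[\lambda,\infty)$. The effective dimension is $\mathcal N(\lambda)=\int\mathcal N_x(\lambda)\,d\rho_X$, where $\mathcal N_x(\lambda)=\langle K_x,(T+\lambda)^{-1}K_x\rangle_{\mathcal H}$. We assume that, for some $0<s\le\alpha\le1$ and $D\ge1$,

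$$\mathcal N(\lambda)\le D\lambda^{-s},\qquad \mathcal N_x(\lambda)\le D\lambda^{-\alpha}\ \text{ a.e.},\qquad\lambda>0. \tag{1}$$

The second bound always holds with $\alpha=1$, which is the setting of [4].

The *approximation prior* $\mathcal A$, defined for $0<p\le2$, consists of the measures satisfying (1) and

$$\inf_{h\in\operatorname{Im}P_\lambda}\|f_\rho-h\|_p\le R\lambda^r,\qquad0<\lambda\le2. \tag{2}$$

The *source prior* $\mathcal S$, defined for $1\le p\le2$, consists of those satisfying (1) and

$$f_\rho=L^rg,\qquad\|g\|_p\le R. \tag{3}$$

Set

$$\gamma=\frac1p-\frac12,\qquad r_0=r-\alpha\gamma,\qquad r_1=r_0+s\gamma .$$

The exponent $r_0$ is the regularity that these priors guarantee in $L^2$. Throughout we assume

$$r_0>0,\qquad\frac{r_0}{\alpha}>\frac{r_1}{2r_1+s}. \tag{4}$$

Then $L^r$ extends continuously from $L^p$ to $L^2$ for $p\ge1$ (see Proposition 2), which gives (3) its meaning. For $p=2$, condition (4) is the familiar $2r+s>\alpha$. It always holds when $r\ge\alpha/p$. We make no claim outside (4).

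The rates are

$$\varepsilon_1^2=m^{-\frac{2r_1}{2r_1+s}},\qquad\varepsilon_2^2=\frac1m\Big(\frac{m}{\tilde m^{2/p'}}\Big)^{\frac{s}{2r+s-\alpha}} .$$

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r,p,s,\alpha,D,R$ and the window $\Psi$ below. All statements hold for $m$ larger than such a constant, uniformly in $\tilde m\ge m$.

We now define the estimators. Let $n=\lfloor m/3\rfloor$. We reserve $n$ labelled examples $(x_i,y_i)$ for training and $n$ others for validation. The remaining $\tilde n=\tilde m-2n$ inputs $\tilde x_j$ are the *centres*, and their labels are not used. The empirical norms on the training inputs and on the centres are $\|\cdot\|_n$ and $\|\cdot\|_{p,\sim}$. Put

$$T_{\mathbf x}=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\qquad\tilde T=\frac1{\tilde n}\sum_jK_{\tilde x_j}\otimes K_{\tilde x_j}.$$

Let $V_\lambda$ be the span of the eigenvectors of $\tilde T$ with eigenvalue at least $\lambda/4$.

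**The convex estimator.** Fix a smooth $\Psi\ge0$, supported in $[1/4,1/2]$, with $\int\Psi(u)\,du/u=1$. Define

$$G_\mu(\sigma)=\Psi(\sigma/\mu)/\sigma,\qquad\psi_{\mu,j}=G_\mu(\tilde T)K_{\tilde x_j}.$$

The tuning parameter is $\pi=(\lambda_0,\lambda,k,a,t)$, with $\lambda_0\le\lambda$ and an integer $k\ge2$. Put $q=k/(k-1)$. For a coefficient function $c(\mu,j)$, let

$$Wc=\int_{\lambda_0}^{\lambda}\frac1{\tilde n}\sum_jc(\mu,j)\psi_{\mu,j}\frac{d\mu}{\mu},\qquad\Omega(c)^q=\int_{\lambda_0}^{\lambda}\frac1{\tilde n}\sum_j|\mu^{-a}c(\mu,j)|^q\frac{d\mu}{\mu}.$$

The estimator is $f_\pi=\hat h+W\hat c$, where $(\hat h,\hat c)$ minimizes

$$\|y-h-Wc\|_n^2+t\,\Omega(c)^2,\qquad h\in V_\lambda. \tag{5}$$

The minimum is attained because $W$ has finite rank and $L^q$ is reflexive.

**The sieve estimator.** This one involves an exhaustive search, and is needed only for $\mathcal A$ with $p\le1$. Its parameter is $\pi=(\lambda_0,\lambda,r,p,B,\epsilon)$. For $\mu=2^{-j}\lambda\ge\lambda_0$ with $j\ge1$, put $\epsilon_\mu=\epsilon/j^2$ and

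$$X_\mu=\Big\{h\in V_\mu:\ \|h\|_{2,\sim}\le B,\ \ \|h-g\|_{2,\sim}\le\frac{\epsilon_\mu}{20}\ \text{ for some }g\text{ with }\|g\|_{p,\sim}\le B\mu^r\Big\}.$$

Let $F_\mu$ be a maximal $\epsilon_\mu$-separated subset of $X_\mu$ in $\|\cdot\|_{2,\sim}$. Then $f_\pi$ minimizes $\|y-f\|_n$ over $V_\lambda+\sum_\mu F_\mu$.

Both estimators access the inputs only through the kernel.

**Theorem 1.** *For each prior there is a choice of $\pi$, depending only on $m$, $\tilde m$ and the parameters of the prior, such that for every kernel*

$$\sup_{\rho\in\mathcal A}\mathbb E\|[f_\pi]-f_\rho\|_2^2\lesssim\varepsilon_1^2,\qquad\sup_{\rho\in\mathcal S}\mathbb E\|[f_\pi]-f_\rho\|_2^2\lesssim\varepsilon_1^2+\varepsilon_2^2 .$$

The next theorem shows that these bounds cannot be improved.

**Theorem 2.** *Let $K$ be the linear kernel on the unit ball of $\ell^2$. Every estimator $\hat f$ has worst-case risk $\gtrsim\varepsilon_1^2$ on each of $\mathcal A$ and $\mathcal S$. If $r\ge\alpha/p$, then*

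$$\sup_{\rho\in\mathcal S}\mathbb E\|\hat f-f_\rho\|_2^2\gtrsim\varepsilon_1^2+\varepsilon_2^2 .$$

When $\alpha=s$ we have $r_1=r$, so the rate on $\mathcal A$ does not depend on $p$. For example, take a Sobolev kernel of order $\tau>d/2$ on the $d$-dimensional torus, with the uniform marginal. Then $s=\alpha=d/(2\tau)$, and for $p\ge1$ condition (2) describes a ball of the Besov space $B^\beta_{p,\infty}$ with $\beta=2\tau r$. The rate $\varepsilon_1^2=m^{-2\beta/(2\beta+d)}$ is that of wavelet shrinkage. Theorem 1 derives it from the two inequalities (1) alone.

## 3. Adaptation

Let $\ell=\lceil\log m\rceil$. The grid $\Lambda_m$ consists of all parameters of the two estimators such that

- $\lambda_0,\lambda,t,B,\epsilon$ are powers of two in $[2^{-\ell^2},2^{\ell^2}]$;
- $2\le k\le\ell$ and $a\in\{1/k,2/k,\dots,1\}$;
- $r\le\ell$ and $p\le1$ are positive multiples of $1/\ell$.

Its cardinality is bounded by a power of $\ell$. Let $f^{\rm ad}$ minimize the validation error among the functions $[f_\pi]$, $\pi\in\Lambda_m$.

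**Theorem 3.** *The estimator $f^{\rm ad}$, which depends on none of $r,p,s,\alpha,D,R$, satisfies both bounds of Theorem 1 for every kernel and all parameters obeying (4). Except on $\mathcal A$ with $p\le1$, the convex estimators suffice as candidates.*

*Proof.* We use inequality (56) of [4], whose proof needs only that the candidates are bounded and independent of the validation set. Given the other data, with probability at least $1-\delta$,

$$\|f^{\rm ad}-f_\rho\|_2^2\le2\min_{\pi\in\Lambda_m}\|[f_\pi]-f_\rho\|_2^2+\frac{80}{n}\log\frac{2|\Lambda_m|}{\delta}.$$

After integration over $\delta$, the last term contributes $O(\log\log m/m)=o(\varepsilon_1^2)$.

The choice made in Section 4.2 lies in $\Lambda_m$ for large $m$. For the choice in Section 4.3, first round $r$ and $p$ down to multiples of $1/\ell$ and double $R$. This enlarges the prior, preserves (4), and changes $\varepsilon_1$ by a bounded factor. The constants in that section are locally bounded in $(r,p)$. □

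**Corollary 1.** *Let $1<p\le2$ and $r\ge\alpha/p$. The rate $\varepsilon_1^2$ is attainable on $\mathcal S$ for all kernels if and only if*

$$\tilde m\gtrsim m^{\nu},\qquad\nu=\frac{\alpha-s+sp'/2}{2r_1+s}.$$

*Proof.* By Theorems 2 and 3, the condition is $\varepsilon_2\lesssim\varepsilon_1$. This means $\tilde m^{2/p'}\gtrsim m^{(2r_1-2r+\alpha)/(2r_1+s)}$, and $2r_1-2r+\alpha=s+2(\alpha-s)/p'$. □

For $p=2$ we have $\nu<1$, so unlabelled data do not affect the rate. As $p$ decreases to $1$, the exponent $\nu$ tends to infinity.

The estimators of [4] have the form $G(\hat T)g_{\mathbf z}$, where $g_{\mathbf z}=\frac1m\sum_{i\le m}y_iK_{x_i}$ uses all the labels and $\hat T$ is the empirical version of $T$. The next theorem shows that they benefit only from the $L^2$ regularity $r_0$.

**Theorem 4.** *Let $r\ge\alpha/p$, let $K$ be as in Theorem 2, and put $\varepsilon_0^2=m^{-2r_0/(2r_0+s)}$.*

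*i) Let $A_1,\dots,A_J$ be estimators which are linear in the labels and depend arbitrarily on the inputs. On each of $\mathcal A$ and $\mathcal S$, with or without the truncation,*

$$\sup_\rho\mathbb E\min_{i\le J}\|[A_i\mathbf y]-f_\rho\|_2^2\gtrsim J^{-3}\varepsilon_0^2 .$$

*ii) Even if $T$ is known and the best deterministic filter is chosen separately at every point,*

$$\sup_{\rho\in\mathcal S}\int_X\inf_G\mathbb E\big((G(T)g_{\mathbf z})(x)-f_\rho(x)\big)^2d\rho_X(x)\gtrsim\varepsilon_0^2 .$$

Part i) covers every data-dependent choice from a grid of logarithmic size. Part ii) shows that the ideal variable bandwidth, the benchmark of [15], is not enough for general kernels.

As an illustration, let $f_\rho=\int K_xg(x)\,d\rho_X$ with $\|g\|_{10/9}\le1$, and take $s=1/2$, $\alpha=1$. Then $f_\rho\in\mathcal H$, and the worst-case squared errors are as follows.

| Estimators | Rate |
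|---|---|
| Linear, any $\tilde m$ | no faster than $m^{-12/17}$ |
| Arbitrary, $\tilde m=m$ | $m^{-11/15}$ |
| Arbitrary, $\tilde m\ge m^{10/7}$ | $m^{-16/21}$ |

## 4. Proof of Theorem 1

**4.1.** We begin with notation and three propositions. Put $Q_\mu=(T+\mu)^{1/2}$ and

$$\lambda_1=m^{-\frac1{2r_1+s}},\qquad\lambda_2=\Big(\frac{\tilde m^{2/p'}}{m}\Big)^{\frac1{2r+s-\alpha}},\qquad e_\mu=\mu^{r-\alpha/2}\tilde m^{-1/p'}=\mu^{r_0}(\tilde m\mu^\alpha)^{-1/p'},$$

the last two for $p\ge1$ only. Then $\varepsilon_i^2=\lambda_i^{-s}/m$ for $i=1,2$. Since $r_1\ge r_0$, condition (4) gives $2r_0+s>\alpha$. Moreover,

$$\mu^{2r_1}\le\frac{\mu^{-s}}m\iff\mu\le\lambda_1,\qquad e_\mu^2\le\frac{\mu^{-s}}m\iff\mu\le\lambda_2. \tag{6}$$

Both inequalities hold at $\mu=m^{-1/(2r_0+s)}$. Hence $m\lambda_1^\alpha$ and $m\lambda_2^\alpha$ exceed a positive power of $m$.

Let $\lambda$ be the largest power of two not exceeding $\lambda_1$ (for $\mathcal A$) or $\lambda_1\wedge\lambda_2$ (for $\mathcal S$). We must prove that the risk is $\lesssim\lambda^{-s}/m$. Choose a power of two $\lambda_0\asymp(\ell^4/m)^{1/\alpha}$, so that $\lambda_0<\lambda$, and put

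$$\delta_\mu=\ell\,(m\mu^\alpha)^{-1/2},\qquad\eta=\ell\lambda_0^{r_0}+\ell^2m^{-1/2}.$$

Then $\delta_\mu\lesssim1/\ell$ for $\mu\ge\lambda_0$. A power function is largest at an endpoint of an interval, so

$$\int_{\lambda_0}^4\mu^{r_0}\delta_\mu\frac{d\mu}\mu\lesssim\eta. \tag{7}$$

By (4), $\eta$ is smaller than $\varepsilon_1$ by a power of $m$.

We identify $\operatorname{Im}P_\mu$ with the corresponding spectral subspace of $T$ in $\mathcal H$.

**Proposition 1.** *For every $u\in[1,2]$ and $g\in L^u$,*

$$\|Q_\mu^{-1}S^*g\|_{\mathcal H}\le(D\mu^{-\alpha})^{1/u-1/2}\|g\|_u. \tag{8}$$

*For $h\in\operatorname{Im}P_\mu$ and $0<p\le2$,*

$$\|h\|_\infty\lesssim\mu^{-\alpha/2}\|h\|_2,\qquad\|h\|_2\lesssim\mu^{-\alpha\gamma}\|h\|_p. \tag{9}$$

*Proof.* Every $h\in\mathcal H$ satisfies $\|h\|_2\le\|Q_\mu h\|_{\mathcal H}$ and $|h(x)|^2\le\mathcal N_x(\mu)\|Q_\mu h\|_{\mathcal H}^2$. Hence $\|h\|_{u'}\le(D\mu^{-\alpha})^{1/u-1/2}\|Q_\mu h\|_{\mathcal H}$, and (8) follows by duality. On $\operatorname{Im}P_\mu$ we have $\|Q_\mu h\|_{\mathcal H}^2\le2\|h\|_2^2$, which gives the first part of (9). The second follows from $\|h\|_2^2\le\|h\|_\infty^{2-p}\|h\|_p^p$. □

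**Proposition 2.** *i) If $\rho\in\mathcal A$, then $f_\rho=\sum_\mu d_\mu$ in $L^2$, where $\mu$ runs over $1,\frac12,\frac14,\dots$ and*

$$d_\mu\in\operatorname{Im}P_\mu,\qquad\|d_\mu\|_p\lesssim\mu^r,\qquad\|d_\mu\|_2\lesssim\mu^{r_0}.$$

*ii) If $p\ge1$ and $\rho$ belongs to either prior, then*

$$f_\rho=\int_0^4SG_\mu(T)S^*g_\mu\frac{d\mu}\mu,\qquad\|g_\mu\|_p\lesssim\mu^r. \tag{10}$$

*The integrand has $L^2$ norm $\lesssim\mu^{r_0}$. For $\rho\in\mathcal A$ we also have $\|g_\mu\|_2\lesssim\mu^{r_0}$.*

*Proof.* For i), let $h_\mu$ attain the infimum in (2). Note that $h_2=0$, put $d_\mu=h_\mu-h_{2\mu}$, and apply (9).

For ii), the operator $SG_\mu(T)S^*$ equals $\Psi(L/\mu)$ on $L^2$. By (8), its norm from $L^p$ to $L^2$ is $\lesssim\mu^{-\alpha\gamma}$. For $\sigma\in[0,1]$ we have $\int_0^4\Psi(\sigma/\mu)\mu^r\,d\mu/\mu=c_r\sigma^r$ with $c_r>0$. Since $r_0>0$, this shows that $L^r$ is bounded from $L^p$ to $L^2$, and gives (10) on $\mathcal S$ with $g_\mu=\mu^rg/c_r$.

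On $\mathcal A$, take $g_\mu=\sum_{\mu'<\mu}d_{\mu'}$. Then $\Psi(L/\mu)g_\mu=\Psi(L/\mu)f_\rho$. By i), $f_\rho$ is orthogonal to $\ker L$, so (10) follows from the normalization of $\Psi$. □

Let $\tilde{\mathcal E}$ be the event that

$$\|Q_\mu^{-1}(\tilde T-T)Q_\mu^{-1}\|\le\delta_\mu\quad\text{for all }\mu\in[\lambda_0,4]. \tag{11}$$

Let $\mathcal E\subset\tilde{\mathcal E}$ be the event that the same holds also for $T_{\mathbf x}$.

**Proposition 3.** *We have $\mathbb P(\mathcal E^c)\le1/m$. On $\mathcal E$, the following hold for $\mu\in[\lambda_0,4]$.*

*i) For $f\in\mathcal H$, both $\|f\|_n^2$ and $\|f\|_{2,\sim}^2$ are at most $2\|Q_\mu f\|_{\mathcal H}^2$.*

*ii) On $V_\mu$ we have $\|Q_\mu f\|_{\mathcal H}^2\le10\|f\|_{2,\sim}^2$, and the norms $\|\cdot\|_2$, $\|\cdot\|_{2,\sim}$, $\|\cdot\|_n$ agree within a factor $2$. Also $\dim V_\mu\lesssim\mu^{-s}$.*

*iii) $\|Q_\mu G_\mu(\tilde T)Q_\mu\|\lesssim1$ and $\|Q_\mu(G_\mu(\tilde T)-G_\mu(T))Q_\mu\|\lesssim\delta_\mu$.*

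*The assertions not involving $\|\cdot\|_n$ hold on $\tilde{\mathcal E}$.*

*Proof.* We use the following consequence of the operator Bernstein inequality [18]. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. in a separable Hilbert space, with $\|\zeta_i\|^2\le b$ and $C=\mathbb E\,\zeta_i\otimes\zeta_i\preceq I$. For $u\le1$, with absolute constants,

$$\mathbb P\Big(\Big\|\frac1n\sum_i\zeta_i\otimes\zeta_i-C\Big\|>u\Big)\le c_1(1+\operatorname{Tr}C)\,e^{-c_2nu^2/b}.$$

Apply this to each of the two samples, with $\zeta=Q_\mu^{-1}K_x$, $b=D\mu^{-\alpha}$, $u=\delta_\mu/2$, and $\mu$ a power of two. Each failure probability is at most a power of $m$ times $e^{-c\ell^2}$. The left side of (11) is non-increasing in $\mu$, so a union bound covers all $\mu$.

Assertion i) is immediate. For $f\in V_\mu$,

$$\|Q_\mu f\|_{\mathcal H}^2\le2\langle f,(\tilde T+\mu)f\rangle_{\mathcal H}\le10\|f\|_{2,\sim}^2 .$$

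The three squared norms therefore differ by at most $20\delta_\mu\|f\|_{2,\sim}^2$. In particular $\langle f,Tf\rangle_{\mathcal H}\ge\mu\|f\|_{\mathcal H}^2/8$ on $V_\mu$, and the min-max principle gives $\dim V_\mu\le9\mathcal N(\mu)$.

For iii), write $G_\mu(\sigma)=\mu(\sigma+\mu)^{-2}\varphi(\mu/(\sigma+\mu))$, where $\varphi$ is smooth, compactly supported and independent of $\mu$. Then

$$Q_\mu G_\mu(T)Q_\mu=Y\varphi(U)Y^*,\qquad Y=\sqrt\mu\,Q_\mu(T+\mu)^{-1},\quad U=\mu(T+\mu)^{-1}.$$

The same identity holds for $G_\mu(\tilde T)$, with $\tilde Y,\tilde U$ defined using $(\tilde T+\mu)^{-1}$. By (11),

$$\|Q_\mu((\tilde T+\mu)^{-1}-(T+\mu)^{-1})Q_\mu\|\le2\delta_\mu .$$

As $\|\sqrt\mu\,Q_\mu^{-1}\|\le1$, we get $\|Y\|\le1$, $\|\tilde Y-Y\|\le2\delta_\mu$ and $\|\tilde U-U\|\le2\delta_\mu$. Fourier inversion and the bound $\|e^{iv\tilde U}-e^{ivU}\|\le|v|\|\tilde U-U\|$ give $\|\varphi(\tilde U)-\varphi(U)\|\lesssim\delta_\mu$. Replacing the three factors one at a time proves iii). □

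**4.2.** *Proof of Theorem 1 for the convex estimator.* Assume first that $p>1$. Fix an integer $k\ge p'$ with $k>2/r_0$, so that $q\le p$. Let $a$ be the least multiple of $1/k$ exceeding $\alpha/2$. Then

$$a_0:=\frac\alpha2-\frac{\alpha-s}k<a<a_1:=r_0+\frac\alpha2-\frac\alpha k. \tag{12}$$

For $\mu\in[\lambda_0,\lambda]$ put $u_\mu=(\lambda^s\mu^{-\alpha})^{1/p}$, which is at most $\tilde m^{1/p}$. Split the function in (10) as $g_\mu=g_\mu^-+g_\mu^\circ+g_\mu^+$, according to whether $|g_\mu|/\mu^r$ lies in $[0,u_\mu]$, in $(u_\mu,\tilde m^{1/p}]$, or above. From $\|g_\mu\|_p\lesssim\mu^r$ we obtain

$$\begin{aligned}\|g_\mu^-\|_2&\lesssim\mu^{r_0}\lambda^{s\gamma},&\qquad\|g_\mu^+\|_1&\lesssim\mu^r\tilde m^{-1/p'},\\ \|g_\mu^\circ\|_2&\lesssim\mu^r\tilde m^{\gamma},&\|g_\mu^\circ\|_q&\lesssim b_\mu:=\mu^ru_\mu^{1-p/q}.\end{aligned} \tag{13}$$

We compare $f_\pi$ with $f^*=h^*+Wc^*$, where

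$$h^*=\int_\lambda^4G_\mu(\tilde T)S^*g_\mu\frac{d\mu}\mu\in V_\lambda,\qquad c^*(\mu,j)=g_\mu^\circ(\tilde x_j).$$

This function depends on the centres and on $\rho$, but not on the training set.

**Step 1: Estimate of $f^*-f_\rho$.** Put $\Delta_\mu=\frac1{\tilde n}\sum_jg_\mu^\circ(\tilde x_j)K_{\tilde x_j}-S^*g_\mu$. By (10), as functions in $L^2$,

$$f^*-f_\rho=-\int_0^{\lambda_0}G_\mu(T)S^*g_\mu\frac{d\mu}\mu+\int_{\lambda_0}^4\big(G_\mu(\tilde T)-G_\mu(T)\big)S^*g_\mu\frac{d\mu}\mu+\int_{\lambda_0}^\lambda G_\mu(\tilde T)\Delta_\mu\frac{d\mu}\mu .$$

On $\tilde{\mathcal E}$, the first two terms have norm $\lesssim\eta$ by Propositions 2 and 3, (7) and (8). The third integrand has norm $\lesssim\|Q_\mu^{-1}\Delta_\mu\|_{\mathcal H}$. The mean of $\Delta_\mu$ is $-S^*(g_\mu^-+g_\mu^+)$. Using (8) for the mean and (1) for the variance,

$$\big(\mathbb E\|Q_\mu^{-1}\Delta_\mu\|_{\mathcal H}^2\big)^{1/2}\lesssim\|g_\mu^-\|_2+\mu^{-\alpha/2}\Big(\|g_\mu^+\|_1+\frac{\|g_\mu^\circ\|_2}{\sqrt{\tilde m}}\Big). \tag{14}$$

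The first summand integrates to $O(\lambda^{r_1})$.

On $\mathcal S$, the second summand is $\lesssim e_\mu$ by (13). Its integral is $\lesssim e_\lambda$ if $r>\alpha/2$, and $\lesssim\ell e_{\lambda_0}\le\eta$ otherwise.

On $\mathcal A$, we use instead $\|g_\mu\|_2\lesssim\mu^{r_0}$ and $\|g_\mu^+\|_1\le\|g_\mu\|_2^2/(\mu^r\tilde m^{1/p})$. The second summand is then

$$\lesssim\mu^{r_0}\big((\tilde m\mu^\alpha)^{-1/p}+(\tilde m\mu^\alpha)^{-1/2}\big)\lesssim\mu^{r_0}\delta_\mu,$$

and its integral is $\lesssim\eta$. This is the only place where the two priors are treated differently. Minkowski's inequality and (6) give, in both cases,

$$\mathbb E\,\mathbf 1_{\tilde{\mathcal E}}\|f^*-f_\rho\|_n^2=\mathbb E\,\mathbf 1_{\tilde{\mathcal E}}\|f^*-f_\rho\|_2^2\lesssim\lambda^{-s}/m. \tag{15}$$

**Step 2: Estimate of the penalty.** Let $M_\mu=\|g_\mu^\circ\|_{q,\sim}^q$, so that $\mathbb EM_\mu\lesssim b_\mu^q$. Since $q\le p$ and $u_\mu^p\le\tilde m$,

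$$\|g_\mu^\circ\|_\infty^q/\tilde m\le\mu^{rq}\tilde m^{q/p-1}\le b_\mu^q .$$

Therefore $\mathbb EM_\mu^2\le(\mathbb EM_\mu)^2+\tilde n^{-1}\|g_\mu^\circ\|_\infty^q\,\mathbb EM_\mu\lesssim b_\mu^{2q}$. Now $b_\mu=\mu^{a_1}\lambda^{-s(1/q-1/p)}$. Applying Minkowski's inequality to $\Omega(c^*)^q=\int\mu^{-aq}M_\mu\,d\mu/\mu$ and using $a<a_1$, we find

$$\big(\mathbb E\,\Omega(c^*)^2\big)^{1/2}\lesssim\Omega_*:=\lambda^{a_1-a-s(1/q-1/p)}. \tag{16}$$

**Step 3: Estimate of the noise.** Let $\xi_i=y_i-f_\rho(x_i)$. Let $\Pi$ be the orthogonal projector of $\mathbb R^n$ onto the restrictions of $V_\lambda$ to the training inputs. Define

$$Z^k=\int_{\lambda_0}^\lambda\frac1{\tilde n}\sum_j\big|\mu^a\langle\xi,(I-\Pi)\psi_{\mu,j}\rangle_n\big|^k\frac{d\mu}\mu .$$

For $d=h+Wc$ with $h\in V_\lambda$, Hölder's inequality gives

$$\langle\xi,d\rangle_n\le\|\Pi\xi\|_n\|d\|_n+Z\,\Omega(c). \tag{17}$$

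Condition on all the inputs and suppose that $\mathcal E$ holds. The $\xi_i$ are independent, centred and bounded. Hence $\|\Pi\xi\|_n^2$ has mean $\lesssim\lambda^{-s}/m$. Proposition 3 gives $\|\psi_{\mu,j}\|_n^2\lesssim\mathcal N_{\tilde x_j}(\mu)$, so by Hoeffding's inequality the inner product in $Z$ has $k$-th absolute moment $\lesssim(\mathcal N_{\tilde x_j}(\mu)/m)^{k/2}$. By (1),

$$\int\mathcal N_x(\mu)^{k/2}d\rho_X\lesssim\mu^{-s-\alpha(k/2-1)}=\mu^{-ka_0}.$$

Since $a>a_0$, averaging over the inputs yields

$$\big(\mathbb E\,\mathbf 1_{\mathcal E}Z^2\big)^{1/2}\lesssim Z_*:=\lambda^{a-a_0}m^{-1/2}. \tag{18}$$

**Step 4: Conclusion.** Put $d=f_\pi-f^*$, an element of $V_{\lambda_0}$. Minimality in (5) and inequality (17) give

$$\|f_\pi-f_\rho\|_n^2+t\,\Omega(\hat c)^2\le\|f^*-f_\rho\|_n^2+t\,\Omega(c^*)^2+2\|\Pi\xi\|_n\|d\|_n+2Z\big(\Omega(\hat c)+\Omega(c^*)\big).$$

We use $2Z\Omega\le t\Omega^2+Z^2/t$, the triangle inequality, and Proposition 3 ii). On $\mathcal E$ this gives

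$$\|d\|_2^2\lesssim\|d\|_n^2\lesssim\|f^*-f_\rho\|_n^2+\|\Pi\xi\|_n^2+t\,\Omega(c^*)^2+Z^2/t .$$

Choose a power of two $t\asymp Z_*/\Omega_*$. By (12), (16) and (18), the last two terms contribute at most a constant times

$$Z_*\Omega_*=\lambda^{r_1-s/2}m^{-1/2}\le\lambda^{-s}/m .$$

Together with (15), this bounds the risk on $\mathcal E$. Truncation does not increase the error, and it limits the contribution of $\mathcal E^c$ to $4/m$.

For $\mathcal S$ with $p=1$, take $c^*=0$, $k=2$ and $a=t=1$. The omitted part of (10) has norm $\lesssim\lambda^{r_0}=e_\lambda$, so (15) still holds. Also $Z_*^2\le1/m$, and the argument concludes in the same way. □

**4.3.** *Proof of Theorem 1 for $\mathcal A$ with $p\le1$.* Take powers of two $\epsilon\asymp\lambda^{r_1}$ and $B$, the latter a sufficiently large constant.

**Step 1: Approximation by the sieve.** For $d_\mu$ as in Proposition 2 and $\mu\ge\lambda_0$, put

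$$\tilde d_\mu=\int_\mu^4G_{\mu'}(\tilde T)S^*d_\mu\frac{d\mu'}{\mu'}\in V_\mu .$$

The same formula with $T$ in place of $\tilde T$ returns $d_\mu$. By Proposition 3 iii) and (8), on $\tilde{\mathcal E}$,

$$\|Q_\mu(\tilde d_\mu-d_\mu)\|_{\mathcal H}\lesssim\|d_\mu\|_2\int_\mu^4\delta_{\mu'}\frac{d\mu'}{\mu'}\lesssim\mu^{r_0}\delta_\mu\lesssim\eta. \tag{19}$$

The variables $|d_\mu(\tilde x_j)|^p$ have mean $\lesssim\mu^{rp}$, and by (9) they are bounded by a constant times $\mu^{rp-\alpha}$. Since $\tilde n\mu^\alpha\gtrsim\ell^4$, Chernoff's bound gives $\|d_\mu\|_{p,\sim}\le B\mu^r$ for all these $\mu$, outside an event of probability at most $1/m$. We discard that event.

As $\epsilon_\mu\gtrsim\varepsilon_1/\ell^2$, which is much larger than $\eta$, inequality (19) shows that $\tilde d_\mu\in X_\mu$ for $\lambda_0\le\mu<\lambda$. Replace each of these by a nearest point of $F_\mu$, keep the $\tilde d_\mu$ with $\mu\ge\lambda$, and sum. The result $f^*$ lies in the sieve, is independent of the training set, and satisfies

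$$\|f^*-f_\rho\|_2\lesssim\sum_\mu\epsilon_\mu+\ell\eta+\lambda_0^{r_0}\lesssim\varepsilon_1 .$$

**Step 2: Size of the sieve.** We work on $\tilde{\mathcal E}$, and in this step all norms are empirical norms on the centres. Since $r_1>s\gamma$, we can fix $k>2$ so large that $\chi=(1-2/k)/\gamma$ satisfies $r_1\chi>s$.

Let $\zeta$ be a standard Gaussian vector of $V_\mu$. By Proposition 3 ii), its variance at each centre is $\lesssim\mu^{-\alpha}$. The average of these variances is $\dim V_\mu\lesssim\mu^{-s}$. Hence

$$(\mathbb E\|\zeta\|_{k,\sim})^2\lesssim\mu^{-s-(\alpha-s)(1-2/k)}. \tag{20}$$

Let $u\ge\epsilon_\mu$, and let $F\subset X_\mu$ be a $u$-separated set within distance $2u$ of some $h_0\in X_\mu$. For $h\in F$, the difference $h-h_0$ is within $u/10$ of a function $g$ with $\|g\|_{p,\sim}\le B'\mu^r$ and $\|g\|_{2,\sim}\le3u$, where $B'=2^{1/p}B$.

Define $v$ by $v^{2-p}(B'\mu^r)^p=(u/10)^2$, and let $E=\{|g|>v\}$. Then $\|g\mathbf 1_{E^c}\|_{2,\sim}\le u/10$, and $E$ has empirical mass at most $(10B'\mu^r/u)^{1/\gamma}$. The projection of $g\mathbf 1_E$ on $V_\mu$ is within $u/5$ of $h-h_0$. As $h$ varies, these projections are therefore $u/2$-separated. By Hölder's inequality, their inner products with $\zeta$ are

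$$\lesssim u\,(\mu^r/u)^{\chi/2}\|\zeta\|_{k,\sim}.$$

Sudakov's inequality [14] states that a $\delta$-separated subset $H$ of a Euclidean space satisfies $\delta\sqrt{\log|H|}\le C\,\mathbb E\max_{h\in H}\langle\zeta,h\rangle$. With (20) and $r-r_1=(\alpha-s)\gamma$, it gives

$$\log|F|\lesssim\mu^{-s}(\mu^{r_1}/u)^\chi .$$

The balls of radius $2u$ around a maximal $2u$-separated set cover the bounded set $X_\mu$. We may therefore sum this bound over $u=\epsilon_\mu,2\epsilon_\mu,\dots$ to get $\log|F_\mu|\lesssim\mu^{-s}(\mu^{r_1}/\epsilon_\mu)^\chi$. Consequently

$$\sum_\mu\log|F_\mu|\lesssim\lambda^{-s}\sum_{j\ge1}j^{2\chi}\,2^{-j(r_1\chi-s)}\lesssim\lambda^{-s}.$$

**Step 3: Conclusion.** The difference $d=f_\pi-f^*$ lies in one of $\exp(O(\lambda^{-s}))$ subspaces of $V_{\lambda_0}$. These have dimension $O(\lambda^{-s})$ and do not depend on the training set. Let $Z$ be the largest $\|\cdot\|_n$ norm of a projection of $\xi$ on one of them. Hoeffding's inequality, with a union bound over $1/2$-nets of their unit spheres, shows that $Z^2$ has conditional mean $\lesssim\lambda^{-s}/m$.

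The least-squares inequality

$$\|f_\pi-f_\rho\|_n^2\le\|f^*-f_\rho\|_n^2+2Z\|d\|_n$$

gives $\|d\|_2^2\lesssim\|f^*-f_\rho\|_n^2+Z^2$ on $\mathcal E$. We take expectations as in Section 4.2. □

## 5. Proofs of Theorems 2 and 4

All the lower bounds use one construction. Given a small $\mu>0$, let $N$ be the power of two in $(\mu^{-s}/8,\mu^{-s}/4]$. Put $w=\mu^\alpha$ and $\theta=\mu^{1-\alpha}$, and let $\mathbf e_j$ be the coordinate vectors of $\ell^2$. The *basic marginal* gives mass $w$ to each point $v_j=\sqrt\theta\,\mathbf e_j$, $j\le N$, and the remaining mass to the origin. Thus $T=\mu I$ on $\mathbb R^N$.

We will sometimes move mass from the origin to other points of $\mathbb R^N$ of norm $\sqrt\theta$, keeping $T\preceq2\mu I$. Condition (1) holds in all cases, because

$$\mathcal N_x(\lambda)\le\frac\theta{\mu+\lambda}\le\lambda^{-\alpha},\qquad\mathcal N(\lambda)\le N\Big(\frac{2\mu}\lambda\Big)^s\le\lambda^{-s}.$$

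Under the basic marginal, every $f$ vanishing at the origin satisfies $Lf=\mu f$. Such an $f$ obeys (2) and (3) as soon as $\|f\|_p\le R\mu^r$. Below, $c_0$ is a sufficiently small constant.

**Proposition 4.** *Suppose that the data are drawn from a fixed marginal on $\{0,v_1,\dots,v_N\}$ giving mass at most $2w$ to each $v_j$. Let the labels be $\pm1$, with mean $0$ at the origin and $b\tau_j$ at $v_j$, where $\tau$ is uniform on $\{\pm1\}^N$. If $b\le1/2$ and $mwb^2\le1/12$, then every estimator satisfies*

$$\mathbb E\sum_jw\big(\hat f(v_j)-b\tau_j\big)^2\ge Nwb^2/4 .$$

*Proof.* This is Assouad's argument [21]. Changing one sign changes the law of the data by a Kullback divergence of at most $2mwb\log\frac{1+b}{1-b}\le6mwb^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Each sign is therefore misjudged with probability at least $1/4$, at a cost of at least $wb^2$. □

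*Proof of Theorem 2.* Take the basic marginal with $\mu=\lambda_1$, and let $f_\rho(v_j)=b\tau_j$ with $b=c_0(mw)^{-1/2}\le c_0$. Since $m^{-1/2}=\mu^{r_1+s/2}$,

$$\|f_\rho\|_p=b(Nw)^{1/p}\le c_0\mu^{r_1+(\alpha-s)\gamma}=c_0\mu^r .$$

Proposition 4 gives the lower bound $Nwb^2/4\asymp N/m\asymp\varepsilon_1^2$ on both priors.

For the second assertion we may assume $\lambda_2\le\lambda_1$. Take $\mu=\lambda_2$. Move mass $\omega=1/(4\tilde m)\le w$ from the origin to the point $v_\tau=\sqrt{\theta/N}\,\tau$. This point is an eigenvector of $T$ with eigenvalue $\bar\mu=\mu+\omega\theta\le2\mu$. Let $g=c_0\omega^{-1/p}\mathbf 1_{\{v_\tau\}}$, so that $\|g\|_p=c_0$ and

$$f_\rho=L^rg=c_0\,\omega^{1/p'}\bar\mu^{\,r-1}\langle v_\tau,\cdot\rangle .$$

Since $r\ge\alpha/p$, we have $|f_\rho|\lesssim c_0w^{1/p'}\mu^{r-\alpha}=c_0\mu^{r-\alpha/p}\le c_0$. Labels $\pm1$ with this mean therefore define an element of $\mathcal S$. Moreover $f_\rho(v_j)=b\tau_j$, where

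$$b\asymp c_0\tilde m^{-1/p'}\mu^{r-\alpha+s/2},\qquad mwb^2\asymp c_0^2\,m\,\tilde m^{-2/p'}\mu^{2r+s-\alpha}=c_0^2 .$$

With probability $(1-\omega)^{\tilde m}\ge3/4$, none of the $\tilde m$ inputs equals $v_\tau$. Conditionally on this event the data are as in Proposition 4. The risk is thus $\gtrsim N/m\asymp\varepsilon_2^2$. □

*Proof of Theorem 4.* Take $\mu=m^{-1/(2r_0+s)}$, so that $\varepsilon_0^2=\mu^{2r_0}\asymp N/m$. Let the noise be uniform on $[-1/2,1/2]$ and independent of the inputs. We count only the error at the points $v_j$.

i) Use the basic marginal and the targets $f_j=b\mathbf 1_{\{v_j\}}$, with $b=c_0\mu^{r-\alpha/p}\le1/2$. They satisfy $\|f_j\|_p=c_0\mu^r$ and $\|f_j\|_2=c_0\varepsilon_0$. Since $mw$ is a positive power of $m$, with probability at least $1/2$ each $v_j$ occurs at most $2mw$ times among the labelled inputs. Condition on such inputs.

The sampled vectors $\mathbf f_j\in\mathbb R^m$ are orthogonal, with squared length at most $2m\|f_j\|_2^2$. The risk of $A_i$ at $f_j$ is

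$$\|A_i\mathbf f_j-f_j\|_2^2+\|A_i\|_{\rm HS}^2/12 .$$

Say that $A_i$ *resolves* $j$ if the first term is at most $\|f_j\|_2^2/4$. Each resolved index contributes at least $1/(8m)$ to $\|A_i\|_{\rm HS}^2$. An estimator resolving more than $N/(2J)$ indices thus has risk $\gtrsim N/(mJ)$ at every target. The other estimators together resolve at most $N/2$ indices. So for at least half of the indices $j$, all $J$ risks are $\gtrsim\varepsilon_0^2/J$.

The Carbery–Wright inequality [5] states that a nonzero, nonnegative polynomial $F$ of degree at most two in a log-concave random vector satisfies $\mathbb P(F\le u\,\mathbb EF)\le C\sqrt u$. Apply it to each squared error, with $u=(2CJ)^{-2}$. For the indices above, all $J$ squared errors are $\gtrsim J^{-3}\varepsilon_0^2$ with probability at least $1/2$. Averaging over $j$ and the inputs proves the bound without truncation.

If truncation changes the value at some $v_j$, that point alone contributes at least $w/4$ to the truncated error. Since $r_0\ge\alpha/2$, we have $w\ge\varepsilon_0^2$, and the bound persists.

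ii) Let $\mathbf h_1,\dots,\mathbf h_N$ be an orthonormal Hadamard basis of $\mathbb R^N$. Move mass $w$ from the origin to each point $\sqrt\theta\,\mathbf h_j$, so that $T=2\mu I$. With $v=\sqrt\theta\,\mathbf h_1$ and $g=c_0w^{-1/p}\mathbf 1_{\{v\}}$,

$$f_\rho=L^rg=c_0w^{1/p'}(2\mu)^{r-1}\langle v,\cdot\rangle .$$

Then $|f_\rho|\le1/2$, and $wf_\rho(v_j)^2\asymp\varepsilon_0^2/N$ for every $j$.

Each $G(T)g_{\mathbf z}$ is a scalar multiple of $T^{-1}g_{\mathbf z}$. At $v_j$, the latter is unbiased and has variance $\sigma_j^2\ge1/(24mw)$. Its best scalar multiple has mean squared error

$$\frac{f_\rho(v_j)^2\sigma_j^2}{f_\rho(v_j)^2+\sigma_j^2}\ge\frac12\min\{f_\rho(v_j)^2,\sigma_j^2\}.$$

Multiplying by $w$ and summing over $j$ gives a quantity $\gtrsim\min\{\varepsilon_0^2,N/m\}\asymp\varepsilon_0^2$. □
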